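# The Computational Price of Limited Participation in Private Time-Series Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A person often appears in only $I$ of the $T$ steps of an aggregate time series, and a differentially private release should profit from this. For $I=1$, nearly optimal noise for any linear workload can be computed in polynomial time. We determine what happens for larger $I$. We give a polynomial-time mechanism whose root mean squared error on every workload is within a factor $I^{1/6}$ of the best possible, up to logarithms. It fits its noise to the individual records and keeps the fit secret. Under the planted clique conjecture, no polynomial-time mechanism achieves a smaller exponent, even when the workload is a single filter followed by subsampling. For mechanisms that see only the aggregate counts, which include all matrix mechanisms, the tight exponent under the same conjecture is $1/4$.

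## 1 Introduction

Suppose a road agency counts the cars passing a sensor at each of $T$ time steps. It wants to publish a filtered version of the counts at selected times under differential privacy (DP). No driver passes the sensor more than $I$ times, and $I$ is far smaller than $T$. How much noise does the agency need?

Koga, Meehan and Chaudhuri (2022) use this participation limit to reduce sensitivity by subsampling in time. Once a filter is present, they bound the sensitivity by $\sqrt I$ times a spectral norm, and they point out that this does not use the limit fully. They also leave utility guarantees open. We ask whether any efficient mechanism can use the limit fully, meaning that it approaches the least error attainable for the given filter.

With unlimited time this is possible, because correlated Gaussian noise is nearly optimal for every linear workload (Edmonds et al., 2020). However, the best covariance solves a program with one constraint for each of the roughly $\binom TI$ participation patterns. Hardness of that program would not settle the question. A mechanism need not compute a sensitivity: it can clip records, adapt to the data, or accept bias.

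We settle the exponent for all mechanisms. The table gives the worst-case ratio to the optimal error. Upper bounds omit logarithmic factors. Lower bounds hold for every $\tau>0$ under the planted clique conjecture.

| Polynomial-time mechanism sees | Achievable | Not achievable |
|---|---|---|
| individual records | $I^{1/6}$ (Theorem 3) | $I^{1/6-\tau}$ (Theorem 5) |
| counts only | $I^{1/4}$ (Theorem 2) | $I^{1/4-\tau}$ (Theorem 4) |

The first row is the main result. Its mechanism rests on two observations. Most individuals can be hidden by noise shaped to the records of the others. Those who cannot be hidden in this way are few, so their total has small weighted $\ell_1$-norm and can be denoised. The matching lower bound conceals a fingerprinting code inside the public filter.

### 1.1 Related Work

For $I=1$, the matrix mechanism (Li et al., 2010) is efficient and nearly optimal (Nikolov et al., 2013; Edmonds et al., 2020), and Fawaz et al. (2013) treat convolutions. Group privacy extends these results with a ratio of order $I$. Nikolov and Tang (2024) study optimal Gaussian noise on general domains.

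Choquette-Choo et al. (2023a,b) develop matrix mechanisms for repeated participation, including efficient upper bounds on sensitivity. Theorem 2 combines such a bound with an argument like that of Chan et al. (2016) for sparse PCA. It is the easy part of this paper. We know of no earlier ratio below $I^{1/4}$ for general workloads, and of no earlier polynomial lower bound.

Noise with a secret, data-dependent covariance appears in Brown et al. (2021, 2023), where the data are well concentrated and outnumber the dimensions. Dagan et al. (2024) study Euclidean error with unknown covariance. Our mechanism handles arbitrary datasets of any size. Its covariance is a regularized scatter estimator in the style of Maronna (1976) and Tyler (1987), analyzed through geodesic convexity as in Wiesel (2012). Its denoising step is a Lasso form of the projection mechanism of Nikolov et al. (2013).

Classical hardness results for private query release use cryptographic traitor tracing (Dwork et al., 2009; Ullman, 2013). Georgiev and Hopkins (2022) derive computational gaps for private estimation from gaps in robust statistics. Hardness results for sparse eigenvalues (Berthet and Rigollet, 2013; Chan et al., 2016; Tang et al., 2026) bear on computing sensitivity, but do not by themselves constrain a mechanism that sees records. Our proof uses the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). It also uses the idea of embedding a planted instance in a much larger random one (Hirahara and Shimizu, 2024).

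## 2 Preliminaries and Problem Setting

We write $\|\cdot\|$ for the Euclidean norm, $e_t$ for the basis vectors and $\mathrm{Id}$ for the identity. The symbol $\lesssim$ hides absolute constants.

A dataset $D$ is a multiset of records $d_1,\dots,d_n\in\{0,1\}^T$, and its count signal is $x=\sum_i d_i$. We use the participation limit of Koga et al. (2022).

**Assumption 1.** Every record lies in $\mathcal P=\{d\in\{0,1\}^T:\|d\|_1\le I\}$, where $1\le I\le T$.

Two datasets are neighbors if one arises from the other by adding a record.

**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr\{M(D)\in E\}\le e^\epsilon\Pr\{M(D')\in E\}+\delta$ for all neighbors $D,D'$ and all events $E$.

A *workload* is a public matrix $A\in\mathbb R^{k\times T}$. It is a *filter-subsample workload* if it consists of some rows of a circulant matrix $(h_{(i-t)\bmod T})_{i,t}$. Rescaling the filter $h$ affects none of our results. The error of a mechanism is
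$$\mathrm{err}(M,A)=\sup_D\big(\mathbb E\|M(D)-Ax\|^2\big)^{1/2}.$$
Let $\mathrm{opt}(A)$ be its infimum over all $(\epsilon,\delta)$-DP mechanisms, with no limit on time.

A *count mechanism* accesses $D$ only through $x$. A mechanism is *efficient* if it takes $A$, $I$ and the data as input and runs in time polynomial in their size, $1/\epsilon$ and $\ln(1/\delta)$. As is customary, our upper bounds treat real arithmetic, eigendecompositions and Gaussian sampling as exact.

Define
$$\Delta(A)=\max_{d\in\mathcal P}\|Ad\|,\qquad \gamma(A)^2=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq (Ad)(Ad)^\top\text{ for all }d\in\mathcal P\}.$$
Directly from the definition, for any contraction $U$,
$$\gamma(A)^2\le k\Delta(A)^2,\qquad \gamma(UA)\le\gamma(A),\qquad \gamma(A_0+A_1)^2\le2\gamma(A_0)^2+2\gamma(A_1)^2.\tag{1}$$

**Theorem 1** (after Edmonds et al., 2020). For $0<\epsilon<1$ and $0<\delta\le\epsilon/10$,
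$$\frac{\gamma(A)}{10\epsilon}\le\mathrm{opt}(A)\le\frac{\sqrt{2\ln(1.25/\delta)}}{\epsilon}\,\gamma(A).$$

We therefore compare errors with $\gamma(A)$. All proofs, including a short one of Theorem 1, are in Appendix A.

## 3 Efficient Mechanisms under Limited Participation

Throughout this section $\epsilon,\delta\in(0,1)$ and $L=\ln(8T/\delta)$.

### 3.1 Noise Reduction from Counts Only

We first replace the exponentially many constraints in $\gamma$ by two tractable ones.

**Proposition 1.** In polynomial time one can find a factorization $A=CB$ with $\|C\|_F\le3\gamma(A)$ and
$$\|Bd\|^2\le\sqrt I,\qquad \sum_t d_t\|Be_t\|\le\sqrt I\qquad\text{for all }d\in\mathcal P.\tag{2}$$

The first inequality says that $Bx$ has sensitivity at most $I^{1/4}$. Applying the Gaussian mechanism (Dwork and Roth, 2014) to $Bx$ and multiplying by $C$ gives the next result.

**Theorem 2.** There is an efficient $(\epsilon,\delta)$-DP count mechanism with error at most $3I^{1/4}\gamma(A)\sqrt{2\ln(1.25/\delta)}/\epsilon$ on every workload.

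### 3.2 Noise Reduction from Individual Records

Let $B\in\mathbb R^{k\times T}$ satisfy (2). Put $z_i=Bd_i$, discarding zero vectors. For a small absolute constant $c>0$, set
$$\lambda=I^{1/3},\qquad \eta=c\,\epsilon/L^3,\qquad \psi(r)=r^{1/L}\min\{1,\max\{0,\ln r\}\}.$$

The noise will have covariance proportional to $H^{-1}$ for some $H\succ0$. The score $r_i=z_i^\top Hz_i$ measures how visible individual $i$ is under that noise. With the unit vectors $\hat z_i=H^{1/2}z_i/\sqrt{r_i}$, define
$$Q_D(H)=\lambda H+\eta\sum_i\psi(r_i)\,\hat z_i\hat z_i^\top .$$
Call $H$ *balanced* for $D$ if $\|Q_D(H)-\mathrm{Id}\|_F\le\eta$. In words, the covariance is about $\lambda\,\mathrm{Id}$ plus a small contribution from each visible individual.

A balanced $H$ satisfies
$$\tfrac12\mathrm{Id}\preceq Q_D(H)\preceq2\,\mathrm{Id},\qquad H\preceq\tfrac2\lambda\mathrm{Id},\qquad r_i\le2I^{1/6},\qquad\psi(r_i)\le e.\tag{3}$$
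The slowly growing factor $r^{1/L}$ in $\psi$ makes it stable on every dataset.

**Lemma 1.** A balanced matrix can be found in polynomial time. Suppose $H$ is balanced for $D$, and $H'=H^{1/2}e^XH^{1/2}$, with $X$ symmetric, is balanced for $D\cup\{d\}$. Then $\|X\|_F\lesssim\eta L$.

### 3.3 Algorithm

We divide individuals softly into levels according to their scores. Let $K=\lceil\ln(2I^{1/6})\rceil$ and
$$\theta_0(u)=\min\{1,\max\{0,3-u\}\},\qquad \theta_j(u)=\max\{0,1-|u-2-j|\}\quad(1\le j\le K).$$
These functions are 1-Lipschitz and sum to $1$ on $(-\infty,K+2]$.

**Algorithm 1.** *Input:* $B$ satisfying (2), a dataset $D$, and $\epsilon,\delta$.

1. Compute a balanced $H$ and the scores $r_i$.
2. For $j=0,\dots,K$, set $y_j=\sum_i\theta_j(\ln r_i)z_i+\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,e^j\eta^{-2}H^{-1})$.
3. Output $y_0+\sum_{j\ge1}(y_j-\Pi_j(y_j))$, where $\Pi_j$ is the Euclidean projection onto
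$$\mathcal K_j=\Big\{u:\ |\langle u,Be_t\rangle|\le4\eta^{-1}\sqrt{e^j\lambda L}\,\|Be_t\|\ \text{ for all }t\Big\}.$$

The matrix $H$ is never published, and Step 3 is post-processing.

**Lemma 2.** Algorithm 1 is efficient and $(\epsilon,\delta)$-DP. Its error for $Bx$ is $\lesssim L^{9/2}I^{1/6}\sqrt{k+\gamma(B)^2}/\epsilon$.

The exponent comes from a balance of two squared errors. Level $0$ costs a factor $\lambda$, and denoising the other levels costs a factor $\sqrt{I/\lambda}$. Applying the algorithm to dyadic bands of singular vectors of $C$ gives our main upper bound.

**Theorem 3.** There is an efficient $(\epsilon,\delta)$-DP mechanism $M$ such that, for every workload and every $I$,
$$\mathrm{err}(M,A)\lesssim L^6\,I^{1/6}\,\gamma(A)/\epsilon .$$
In particular, $\mathrm{err}(M,A)\lesssim L^6I^{1/6}\,\mathrm{opt}(A)$ when $\delta\le\epsilon/10$.

## 4 Limits of Efficient Mechanisms

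Three questions remain.

1. Are filter-subsample workloads easier than general ones?
2. Can a count mechanism improve on $I^{1/4}$?
3. Can any efficient mechanism improve on $I^{1/6}$?

In terms of worst-case exponents, the answer to each is no.

### 4.1 Assumption

Some complexity assumption is needed, since the optimal covariance is efficiently computable if P = NP. We use the planted clique conjecture (Jerrum, 1992; Kučera, 1995) with binomial clique size. Hirahara and Shimizu (2024) prove the equivalence of its common forms.

**Assumption 2.** For each constant $\tau>0$, no randomized polynomial-time test distinguishes the following with both error probabilities at most $1/3$ for all large $N$:

- the random graph $G(2N,1/2)$;
- the same graph after each vertex independently joins a clique with probability $p=N^{-1/2-\tau}$.

### 4.2 Setup

A sign matrix can be embedded in a single filter at little cost.

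**Proposition 2.** From $A\in\{\pm1\}^{N\times T}$ one can efficiently construct a filter-subsample workload $A'$ with $N$ rows and $4N^3T$ columns, whose first $T$ columns form $A$, such that $\gamma(A')^2\le2\gamma(A)^2+2NI^2$.

We now define a random sign matrix. Fix $0<\tau\le1/100$. Let $p=N^{-1/2-\tau}$, and let $\kappa\in[pN/2,2pN]$ be an integer. We use two parameter settings:
$$\text{(C)}\ \ \ell=2,\ b=\lfloor N^{1/2-2\tau}\rfloor,\ n=1;\qquad \text{(R)}\ \ \ell=3,\ b=\lfloor N^{1/4}\rfloor,\ n=\lfloor N^{3/4-\tau}\rfloor.$$
Put $I=b^\ell$ and $m=\lceil2b/p\rceil$. In both settings, for large $N$,
$$I\le N,\qquad\kappa b^{\ell-1}\le N,\qquad n\kappa I\le N^2,\qquad b=o(\kappa).\tag{4}$$

**Seeds.** A *seed* consists of matrices $G^1,\dots,G^\ell\in\{\pm1\}^{N\times m}$ and a vector $g\in\{\pm1\}^N$. In a *null seed* all signs are independent and uniform.

To draw a *planted seed*, start from a null seed and choose a uniform set $R$ of $\kappa$ rows. Mark each column of each $G^a$ independently with probability $p$, conditioned on every $G^a$ having between $b$ and $3b$ marked columns. In the rows of $R$, set $g$ and all marked columns to $+1$.

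**Workload.** There are $N^{10}$ slots. Uniformly chosen distinct slots $s_1,\dots,s_n$ receive planted seeds, with row sets $R_1,\dots,R_n$. All other slots receive null seeds. The seeds are drawn independently.

Draw $\mu$ uniformly from $[-1,1]^N$. Given $\mu$, draw independent signs $y_{s,i}$ with mean $\mu_i$. The matrix $A$ has a column for each slot $s$ and each $t\in[m]^\ell$, with entries
$$A_{i,(s,t)}=y_{s,i}\,g_{s,i}\prod_{a=1}^{\ell}(G^a_s)_{i,t_a}.$$

**Records.** Record $d_j$ selects the $I$ columns $(s_j,t)$ in which every $t_a$ is one of the first $b$ marked columns of $G^a_{s_j}$. Thus
$$(Ad_j)_i=I\,y_{s_j,i}\qquad\text{for }i\in R_j.\tag{5}$$
The *tracing score* of a vector $f\in\mathbb R^N$ is $S_j(f)=\sum_{i\in R_j}f_i(y_{s_j,i}-\mu_i)$.

### 4.3 Results

With unlimited time these workloads need little noise, since a mechanism can protect the few planted directions separately.

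**Lemma 3.** With probability $1-o(1)$, $\gamma(A')^2\le\Gamma^2:=N^2I\ln^4N$.

An efficient algorithm, in contrast, cannot correlate with a planted direction whose record it was not given.

**Lemma 4.** Suppose Assumption 2 holds. Let a randomized polynomial-time algorithm receive $\kappa,A,d_2,\dots,d_n$ and return $f$ with $\|f\|^2\le N$. Then for infinitely many $N$ there are $\kappa\in[pN/2,2pN]$ and an event $\mathcal E$ with
$$\Pr\{\mathcal E\}\le100\,b/\kappa,\qquad\mathbb E\big[S_1(f)^2\,\mathbf 1_{\mathcal E^c}\big]\le5\kappa .$$

A private count mechanism must put noise along the planted direction, so its noise is such a correlated vector.

**Theorem 4.** Suppose Assumption 2 holds, and let $\tau>0$. Let $M$ be an efficient $(1,1/10)$-DP count mechanism. For infinitely many $I$ there is a filter-subsample workload $A'$ with $I^{O(1)}$ time steps such that $\mathrm{err}(M,A')>I^{1/4-\tau}\gamma(A')$.

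A mechanism with records need not add noise for individuals who are absent. However, accuracy forces its output to correlate with those who are present. Privacy then forces this correlation to survive the deletion of a record.

**Theorem 5.** Suppose Assumption 2 holds, and let $\tau>0$. Let $M$ be any efficient $(1,1/I)$-DP mechanism. For infinitely many $I$ there is a filter-subsample workload $A'$ with $I^{O(1)}$ time steps such that $\mathrm{err}(M,A')>I^{1/6-\tau}\gamma(A')$.

In both theorems the large error already occurs on datasets of size $I^{O(1)}$.

### 4.4 Discussion

Fix $\epsilon\in(0,1)$ and take $\delta=T^{-a}$ for a constant $a\ge1$. On the hard workloads, Theorem 1 gives $\mathrm{opt}=O(\gamma\sqrt{\ln I})$. Theorems 2–5 therefore yield the table in Section 1.

The algorithm of Koga et al. (2022) is a count mechanism. By Theorem 4, no efficient change to its sampling, sensitivity analysis or interpolation makes it nearly optimal on all filter-subsample workloads.

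Theorems 3 and 4 together show that keeping individual records can reduce the error of efficient release by a factor $I^{1/12-\tau}$. With unlimited time, records save at most a factor $O(\sqrt{\ln(1/\delta)})$.

These lower bounds concern the worst case. The hard filters have signed taps and are read at prescribed times. The results do not say that a low-pass filter is hard to release.

## 5 Conclusion and Future Work

Under the planted clique conjecture, limited participation has a computational price with exponent $1/6$ when records are available and $1/4$ when only counts are. It remains open whether a polynomial gap occurs for filters without subsampling, and what the right exponents are when $I$ is close to $T$. We have not optimized the logarithmic factors in Theorem 3 or evaluated the mechanism empirically.

## A Proof of Results

### A.1 Proof of Theorem 1

Let $\Sigma_*$ attain $\gamma(A)$. Every $Ad$ lies in its range and satisfies $(Ad)^\top\Sigma_*^+(Ad)\le1$. The Gaussian mechanism with covariance $2\ln(1.25/\delta)\epsilon^{-2}\Sigma_*$ gives the upper bound.

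For the lower bound we use the following fact. Suppose a random vector $Z$ and a fixed vector $z$ satisfy
$$\Pr\{Z+z\in E\}\le e\Pr\{Z\in E\}+0.3\quad\text{for all }E.\tag{6}$$
Then for every $u$,
$$\Pr\{|\langle u,Z\rangle|\ge|\langle u,z\rangle|/2\}\ge1/6.\tag{7}$$
Indeed, call this probability $q$ and take $E=\{v:|\langle u,v-z\rangle|<|\langle u,z\rangle|/2\}$. Then (6) gives $1-q\le eq+0.3$.

Let $w=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Give each pattern in $\mathcal P$ an independent uniform multiplicity in $\{0,\dots,50w-1\}$, and let $Z=M(D)-Ax$.

Adding $w$ copies of $d$ gives a dataset $D^+$ whose law is within total variation $0.02$ of that of $D$. So $Z+wAd$ is within $0.02$ of $M(D^+)-Ax$. Group privacy, with parameters $(1,e/10)$, now yields (6) for $z=wAd$.

By (7), $\mathbb E ZZ^\top\succeq\frac{w^2}{24}(Ad)(Ad)^\top$ for all $d\in\mathcal P$. Hence $\mathbb E\|Z\|^2\ge\gamma(A)^2/(96\epsilon^2)$. ∎

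### A.2 Proof of Proposition 1

Let $\|v\|_{(I)}$ be the sum of the $I$ largest values $|v_t|$. For $W\succeq0$ with rows $W_t$, put
$$q_1(W)=\|\operatorname{diag}W\|_{(I)},\qquad q_2(W)=\big\|(\|W_t\|_{(I)})_{t}\big\|_{(I)}.$$
Both functions are convex and have polynomial-size linear programming representations. Also $d^\top Wd\le q_2(W)$ for $d\in\mathcal P$.

Write $\Delta=\Delta(W^{1/2})$. If $|S|\le I$ and $d$ indicates a uniformly random subset of $S$, then
$$\Delta^2\ge\mathbb E\,d^\top Wd\ge\tfrac14\sum_{t\in S}W_{tt}.$$
So $q_1(W)\le4\Delta^2$. Splitting the entries of $W_t$ by sign gives $\|W_t\|_{(I)}\le2\Delta\sqrt{W_{tt}}$. Cauchy–Schwarz then gives $q_2(W)\le4\sqrt I\Delta^2$.

Consider the semidefinite program
$$\min\operatorname{tr}\Sigma\quad\text{subject to}\quad\begin{pmatrix}W&A^\top\\A&\Sigma\end{pmatrix}\succeq0,\quad q_1(W)\le1,\quad q_2(W)\le\sqrt I.$$
The pair $\Sigma=4\Sigma_*$, $W=A^\top\Sigma^+A$ has $\Delta^2\le1/4$, so it is feasible. In polynomial time we can therefore find a feasible pair with $\operatorname{tr}\Sigma\le9\gamma(A)^2$.

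Set $B=W^{1/2}$ and $C=AB^+$. The block constraint gives $A=CB$ and $CC^\top\preceq\Sigma$. Finally, $\|Bd\|^2\le q_2(W)$ and $\sum_td_t\|Be_t\|\le\sqrt{Iq_1(W)}$, which proves (2). ∎

### A.3 Proof of Lemma 1

Let $\phi(r)=\int_0^r\psi(u)\,du/u$ and
$$F(H)=\lambda\operatorname{tr}H-\ln\det H+\eta\sum_{i\in D}\phi(z_i^\top Hz_i).$$
For symmetric $X$, put $H_t=H^{1/2}e^{tX}H^{1/2}$ and $f(t)=F(H_t)$. We can write $H^{1/2}e^{tX/2}=H_t^{1/2}O_t$ with $O_t$ orthogonal. Differentiation gives
$$f'(t)=\big\langle O_t^\top(Q_D(H_t)-\mathrm{Id})O_t,\ X\big\rangle.\tag{8}$$

*Computation.* Start at $H=\mathrm{Id}/\lambda$, which minimizes the first two terms of $F$. Since $\phi\ge0$, we have $F-\inf F\lesssim nL$ there.

On the corresponding sublevel set, each eigenvalue $a$ of $\lambda H$ satisfies $a-1-\ln a\lesssim nL$. So $\lambda H$ and all scores are polynomially bounded. It follows that for $\|X\|_F=1$, the derivative $f'$ is Lipschitz on $[0,1]$ with a polynomially bounded constant $\Lambda\ge1$.

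While $H$ is not balanced, take $X$ to be the unit multiple of $\mathrm{Id}-Q_D(H)$ and move to $H_{\eta/\Lambda}$. By (8), each step lowers $F$ by at least $\eta^2/(2\Lambda)$. Polynomially many steps therefore suffice.

*Stability.* By (3), removing the added record changes $Q$ at $H'$ by at most $e\eta$ in Frobenius norm. So $\|Q_D(H')-\mathrm{Id}\|_F\le4\eta$, and (8) gives
$$f'(1)-f'(0)\le5\eta\|X\|_F.\tag{9}$$

We bound the left side from below. Work in an eigenbasis of $X$, with eigenvalues $\xi_a$. Let $\rho(u)=\min\{u^2,|u|\}$. We use the elementary inequalities
$$u(e^u-1)\gtrsim\rho(u),\qquad e^u-1-u\gtrsim\rho(u),\qquad\rho(u+v)\le4\rho(u)+4\rho(v).$$

The determinant contributes zero to $f'(1)-f'(0)$. The trace contributes
$$\lambda\sum_aH_{aa}\xi_a(e^{\xi_a}-1)\gtrsim\lambda\sum_aH_{aa}\rho(\xi_a).$$

For individual $i$, let $\xi$ equal $\xi_a$ with probability $\hat z_{i,a}^2$. Put $\chi(t)=\ln\mathbb Ee^{t\xi}$ and $u=\chi(1)$. The score at time $t$ is $r_ie^{\chi(t)}$. So this individual contributes $\eta$ times
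$$\psi(r_ie^u)\chi'(1)-\psi(r_i)\mathbb E\xi\ \ge\ \big(\psi(r_ie^u)-\psi(r_i)\big)u+\psi(r_i)(u-\mathbb E\xi),$$
where we used $\chi'(1)\ge u$, a consequence of convexity.

Since $\psi(r)r^{-1/L}$ is nondecreasing, the first term on the right is at least
$$\psi(r_i)\,u(e^{u/L}-1)\gtrsim\psi(r_i)\rho(u)/L.$$
For the second term,
$$u-\mathbb E\xi=\mathbb E\big[e^{\xi-u}-1-(\xi-u)\big]\gtrsim\mathbb E\rho(\xi-u).$$
The contribution of individual $i$ is thus $\gtrsim L^{-1}\eta\,\psi(r_i)\sum_a\hat z_{i,a}^2\rho(\xi_a)$.

Summing all contributions and using (3),
$$f'(1)-f'(0)\gtrsim L^{-1}\sum_aQ_D(H)_{aa}\,\rho(\xi_a)\gtrsim L^{-1}\rho(\|X\|_F).$$
With (9) this gives $\min\{1,\|X\|_F\}\lesssim\eta L$. For small enough $c$, the claim follows. ∎

### A.4 Proof of Lemma 2

Efficiency follows from Lemma 1, since each projection is a convex quadratic program. Write $m_j=\sum_i\theta_j(\ln r_i)z_i$.

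*Privacy.* Use primes for the dataset $D\cup\{d\}$, and take $X$ from Lemma 1. We may assume $\|X\|_F\le1$, so $e^{-1}H\preceq H'\preceq eH$.

Fix $j$. For $i\in D$, let $a_i=\theta_j(\ln r_i')-\theta_j(\ln r_i)$. Then
$$|a_i|\le|\ln(\hat z_i^\top e^X\hat z_i)|\le2\|X\hat z_i\|.$$
Moreover, $a_i\ne0$ implies $e\le r_i\le e^{j+4}$, and in particular $\psi(r_i)\ge1$. By (3),
$$\sum_{i:\,a_i\ne0}\hat z_i\hat z_i^\top\preceq\frac2\eta\,\mathrm{Id}.$$
Using this bound twice,
$$\Big\|H^{1/2}\sum_ia_iz_i\Big\|^2\le\frac2\eta\sum_ia_i^2r_i\lesssim\frac{e^j\|X\|_F^2}{\eta^2}\lesssim e^jL^2.$$
If the new record has positive weight at level $j$, then $\|H^{1/2}Bd\|^2\le e^{j+4}$. Altogether, $\|H^{1/2}(m_j'-m_j)\|\lesssim e^{j/2}L$.

After a common affine change of variables, the two laws of $(y_0,\dots,y_K)$ are therefore $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(v,(\mathrm{Id}+E)^{-1})$. Here $E$ is block diagonal with blocks $e^X-\mathrm{Id}$. Since $K\lesssim L$, we have $\|v\|,\|E\|_F\le\beta$ for some $\beta\lesssim\eta L^{3/2}$.

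The privacy loss at a standard Gaussian vector $w$ equals
$$\tfrac12(w^\top Ew-\operatorname{tr}E)-w^\top(\mathrm{Id}+E)v+O(\beta^2).$$
For $u\ge1$, the Hanson–Wright inequality gives $|w^\top Ew-\operatorname{tr}E|\lesssim u\|E\|_F$ except with probability $2e^{-u}$. With the Gaussian tail bound, the loss is $O(\beta L)\le\epsilon$ except with probability $\delta$. The same bounds hold, up to constants, with the two laws exchanged. This proves privacy.

*Few individuals have large scores.* Let $\gamma=\gamma(B)$ be attained by $\Sigma_*$, and put $\tilde\Sigma=H^{1/2}\Sigma_*H^{1/2}$. Since $\tilde\Sigma\succeq r_i\hat z_i\hat z_i^\top$, we have $r_i\le\hat z_i^\top\tilde\Sigma\hat z_i$. Therefore
$$\eta\sum_i\psi(r_i)r_i\le\operatorname{tr}(\tilde\Sigma\,Q_D(H))\le4\gamma^2/\lambda.\tag{10}$$
In particular, for $j\ge1$,
$$n_j:=\sum_i\theta_j(\ln r_i)\le\frac{4\gamma^2}{\eta\lambda e^j}.$$

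*Splitting the noise.* By (3), $H^{-1}\preceq2(\lambda\,\mathrm{Id}+Y)$, where $Y=\eta\sum_i\psi(r_i)r_i^{-1}z_iz_i^\top$. Since $\psi$ vanishes on $[0,1]$, (2) and (10) give $\operatorname{tr}Y\le4I^{1/6}\gamma^2$.

Let $P$ project onto the eigenspaces of $H^{-1}$ with eigenvalue above $4\lambda$. Then
$$\operatorname{tr}(PH^{-1})\le2\lambda\operatorname{tr}P+2\operatorname{tr}Y\le\tfrac12\operatorname{tr}(PH^{-1})+2\operatorname{tr}Y.$$
As $e^j\lesssim I^{1/6}$, we obtain
$$\mathbb E\|P\zeta_j\|^2\lesssim I^{1/3}\gamma^2/\eta^2.\tag{11}$$
The remainder $\bar\zeta_j=\zeta_j-P\zeta_j$ has covariance at most $4\lambda e^j\eta^{-2}\mathrm{Id}$. Level $0$ thus has mean squared error $\lesssim I^{1/3}(k+\gamma^2)/\eta^2$.

*Levels $j\ge1$.* A Gaussian tail bound gives $\Pr\{\bar\zeta_j\notin\mathcal K_j\}\le2Te^{-2L}\le1/T$. Let $\zeta^\circ=\bar\zeta_j$ if $\bar\zeta_j\in\mathcal K_j$, and $\zeta^\circ=0$ otherwise. By Cauchy–Schwarz and the Gaussian fourth moment,
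$$\mathbb E\|\bar\zeta_j-\zeta^\circ\|^2\lesssim\frac{k\lambda e^j}{\eta^2\sqrt T}\lesssim I^{1/3}k/\eta^2.\tag{12}$$

Put $u=\Pi_j(m_j+\zeta^\circ)$. On input $m_j+\zeta^\circ$, the map $\mathrm{Id}-\Pi_j$ estimates $m_j$ with error $\zeta^\circ-u$. Since $\zeta^\circ\in\mathcal K_j$, the projection inequality gives $\langle m_j+\zeta^\circ-u,\zeta^\circ-u\rangle\le0$. The second part of (2) now yields
$$\|\zeta^\circ-u\|^2\le\langle m_j,u-\zeta^\circ\rangle\le8\eta^{-1}\sqrt{e^j\lambda L}\;n_j\sqrt I\lesssim\sqrt L\,I^{1/3}\gamma^2/\eta^2.\tag{13}$$

The map $\mathrm{Id}-\Pi_j$ is 1-Lipschitz. So (11)–(13) bound the mean squared error of level $j$ by $O(\sqrt L\,I^{1/3}(k+\gamma^2)/\eta^2)$. Finally, $\sum_jm_j=Bx$, and the triangle inequality over the $O(L)$ levels finishes the proof. ∎

### A.5 Proof of Theorem 3

Take $A=CB$ from Proposition 1, and order the nonzero singular values of $C$ decreasingly. Let $U_a$ have as rows the left singular vectors with indices in $[2^a,2^{a+1})$. There are at most $1+\log_2T$ such bands. Put
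$$\sigma_a=2^{-a/2}\|C\|_F,\qquad B_a=\sigma_a^{-1}U_aA.$$

The matrix $\sigma_a^{-1}U_aC$ is a contraction, so $B_a$ satisfies (2). It has $k_a\le2^a$ rows, and by (1),
$$\sigma_a^2\big(k_a+\gamma(B_a)^2\big)\le\|C\|_F^2+\gamma(A)^2\le10\gamma(A)^2.$$

Run Algorithm 1 on each $B_a$, dividing $\epsilon$ and $\delta$ equally among the bands. Combine the answers using $A=\sum_a\sigma_aU_a^\top B_a$.

Basic composition gives privacy. By Lemma 2, each band contributes error $\lesssim L^{11/2}I^{1/6}\gamma(A)/\epsilon$. The $O(L)$ contributions lie in orthogonal subspaces, which gives the stated bound. The comparison with $\mathrm{opt}(A)$ follows from Theorem 1. ∎

### A.6 Proof of Proposition 2

Index rows and columns from $0$, and let $q_i=2Ni^2+i<2N^3$. For $i\ne i'$, the residue of $q_i-q_{i'}$ modulo $4N^3$ is nonzero. It determines $i-i'$ and $i^2-i'^2$, and hence the pair $(i,i')$.

On $\mathbb Z_{4N^3T}$, define $h_{Tq_i-t}=A_{it}$ for $0\le t<T$, and set $h=0$ elsewhere. Let $A'$ consist of the rows $Tq_i$ of the circulant matrix of $h$.

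The entry of $A'$ in row $i$ and column $Tq+t$ is $A_{i't}$ if $q\equiv q_i-q_{i'}$ for some $i'$, and is zero otherwise. The columns with $q=0$ form $A$. Every other column has at most one nonzero entry, so those columns together have sensitivity at most $I$. Now apply (1). ∎

### A.7 Proof of Lemma 3

We first prove a variant of the upper bound of Rudelson and Vershynin (2008), using Maurey's sampling argument.

**Claim.** Let $A_0\in[-1,1]^{N\times T}$ have independent rows $a_i$, with $\mathbb E\|A_0d\|^2\le V$ for all $d\in\mathcal P$. Put $L_0=\ln(8NT)$. With probability at least $1-N^{-3}$,
$$\Delta(A_0)^2\lesssim N+L_0V+L_0^3I^2 .$$

*Proof.* Fix a power of two $r\in[1,I]$, and let $q=\lceil32L_0I^2/r^2\rceil$. Let $\mathcal N$ be the set of averages of $q$ vectors from $\{0,Ie_1,\dots,Ie_T\}$, so $|\mathcal N|\le e^{qL_0}$. For $v\in\mathcal N$, put
$$Y(v)=\#\{i:|\langle a_i,v\rangle|\ge3r/4\},$$
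and let $\bar Y(v)$ be its mean.

Chernoff's bound gives $\Pr\{Y(v)\ge2\bar Y(v)+u\}\le e^{-u}$. By a union bound, with probability at least $1-N^{-3}$,
$$Y(v)\le2\bar Y(v)+4qL_0\quad\text{for all }r\text{ and }v.$$

Fix such an outcome and fix $d\in\mathcal P$. Draw $v$ as the average of $q$ independent vectors, each equal to $Ie_t$ with probability $d_t/I$ and to $0$ with the remaining probability. By Hoeffding's inequality, any fixed $a\in[-1,1]^T$ has $|\langle a,d-v\rangle|>r/4$ with probability at most $1/(4N)$.

Hence there is a $v$ for which this deviation occurs in no actual row, and in at most $1/2$ rows in expectation for an independent copy of $A_0$. For this $v$, Markov's inequality gives $\bar Y(v)\le4V/r^2+1/2$. Therefore
$$\#\{i:|\langle a_i,d\rangle|\ge r\}\le Y(v)\le8V/r^2+1+4qL_0.$$
Multiply by $4r^2$ and sum over $r$. Rows with $|\langle a_i,d\rangle|<1$ add at most $N$. This proves the claim.

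Now condition on all randomness except the unplanted entries of the matrices $G_s^a$. Write $A=A_0+A_1$, where $A_1$ keeps the entries $(i,(s_j,t))$ with $i\in R_j$ and all $t_a$ marked.

Let $w_j$ equal $y_{s_j}$ on $R_j$ and zero elsewhere. For $d\in\mathcal P$ we have $A_1d=\sum_jc_jw_j$ with $\sum_j|c_j|\le I$. So $(A_1d)(A_1d)^\top\preceq I^2\sum_jw_jw_j^\top$, and
$$\gamma(A_1)^2\le n\kappa I^2\le N^2I.$$

The rows of $A_0$ are independent. Up to a fixed sign, each nonzero entry is a nonempty product of independent uniform signs. Two entries of row $i$ are uncorrelated unless they are the same product. This happens only within a slot $s_j$ with $i\in R_j$, and there each product occurs at most $(3b)^{\ell-1}$ times. By (4),
$$\mathbb E\|A_0d\|^2\le NI+\kappa(3b)^{\ell-1}I\le10NI.$$

The number of columns is at most $N^{13}$. The claim and (1) give $\gamma(A_0)^2\lesssim N^2I\ln^3N$ with probability $1-o(1)$. Combine the two bounds using (1) and Proposition 2. ∎

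### A.8 Proof of Lemma 4

Put $v_i=f_i(y_{s_1,i}-\mu_i)$. For any seed $\omega$, let $\Phi(\omega)=\mathbb E\,vv^\top$ in the experiment where slot $s_1$ holds $\omega$ and everything else is drawn as in Section 4.2. This experiment does not need $d_1$ and can be simulated in polynomial time. Let $\bar\Phi$ be the mean of $\Phi(\omega)$ over null seeds.

*Null seeds.* If slot $s_1$ holds a null seed, the uniform vector $g_{s_1}$ masks $y_{s_1}$. So $f$ and $y_{s_1}$ are independent given $\mu$. Hence $\bar\Phi$ is diagonal, and $\operatorname{tr}\bar\Phi\le4N$.

Still in this case, condition on $\mu$ and on the positions and contents of slots $s_2,\dots,s_n$. Let $\mathcal U$ be the set of other slots, so $|\mathcal U|\ge N^{10}/2$. Their pairs $(\omega_s,y_s)$ are i.i.d. The index $s_1$ is uniform on $\mathcal U$ and independent of these pairs and of $f$.

Let $\varphi$ be any function of a null seed with mean $0$ and variance $1$. Then
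$$\mathbb E[\varphi\,\Phi_{ii'}]=\mathbb E\Big[f_if_{i'}\,\frac1{|\mathcal U|}\sum_{s\in\mathcal U}\varphi(\omega_s)(y_{s,i}-\mu_i)(y_{s,i'}-\mu_{i'})\Big]\le\frac{4N}{\sqrt{|\mathcal U|}},$$
because the summands are conditionally independent and centered. Thus $\operatorname{Var}\Phi_{ii'}\le32N^{-8}$. By Chebyshev's inequality and a union bound, a null seed satisfies
$$\Pr\Big\{\max_{i,i'}|\Phi_{ii'}(\omega)-\bar\Phi_{ii'}|>1/N\Big\}\le32N^{-4}.\tag{14}$$

*Planted seeds.* Call a seed *exposed* if the maximum in (14) exceeds $3/N$. Let $\mathcal E$ be the event that the planted seed in slot $s_1$ is exposed.

Given that seed $\omega$ and $R_1$, the mean of $S_1(f)^2$ is $\mathbf 1_{R_1}^\top\Phi(\omega)\mathbf 1_{R_1}$. Since $R_1$ is uniform,
$$\mathbb E[S_1(f)^2\mathbf 1_{\mathcal E^c}]\le\frac\kappa N\operatorname{tr}\bar\Phi+\frac{3\kappa^2}N\le5\kappa .$$

*Reduction.* Suppose that $\Pr\{\mathcal E\}>100b/\kappa$ for all large $N$ and all $\kappa\in[pN/2,2pN]$. We construct a test that violates Assumption 2.

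1. Given a graph on $2N$ vertices, form the $N\times N$ sign matrix between its two halves, with $+1$ for an edge.
2. Split the columns into $\lfloor N/((\ell+1)m)\rfloor\ge pN/(10b)$ batches of size $(\ell+1)m$. Permute the rows of each batch independently and uniformly.
3. In each batch, use the first $\ell m$ columns as $G^1,\dots,G^\ell$, and try each remaining column as $g$.
4. For each resulting seed and each $\kappa$, estimate the maximum in (14) to within $1/(2N)$ by sampling. Report a clique if any estimate exceeds $2/N$.

The sampled quantities are bounded by $4N$, so polynomially many samples make all estimates accurate with probability $1-o(1)$. Without a clique, each of the at most $N^2$ trials uses a null seed. By (14), the test then reports a clique with probability $o(1)$.

With a clique, the number $\kappa$ of clique vertices among the rows lies in $[pN/2,2pN]$ with probability $1-o(1)$. Given $\kappa$, the permuted batches are independent. Regard the clique columns as marked.

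By Chernoff's bound, with probability at least $1/2$ a batch has between $b$ and $3b$ marked columns in every $G^a$ and a marked column among its last $m$. Conditioned on this, taking the first such column as $g$ gives exactly a planted seed.

There are at least $\kappa/(20b)$ batches, so some seed is exposed with probability at least $1-e^{-5/2}>0.9$. This contradicts Assumption 2. ∎

### A.9 Proof of Theorem 4

Use setting (C). Since $\tau$ is arbitrary, it suffices to refute the bound $\mathrm{err}(M,A')\le I^{1/4-3\tau}\gamma(A')$ for all large $N$ and all workloads in the construction. Suppose it holds, and put $\Lambda=10I^{1/4-3\tau}\Gamma$.

Given $A$, draw independent uniform counts in $\{0,\dots,10I-1\}$ on the columns of $A$. Put count zero on the other columns of $A'$. This vector $x$ is the count signal of polynomially many single-step records. Let $Z=M(x)-A'x$, and return
$$f=\sqrt N\,Z/\Lambda\ \text{ if }\|Z\|\le\Lambda,\qquad f=0\ \text{ otherwise}.$$

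Fix the instance. Adding $d_1$ changes the law of $x$ by at most $1/10$ in total variation. As in Section A.1, (6) therefore holds with $z=Ad_1$.

Let $u$ equal $y_{s_1}-\mu$ on $R_1$ and zero elsewhere. By (5),
$$\langle u,Ad_1\rangle=I\sum_{i\in R_1}(1-\mu_iy_{s_1,i}).$$
The summands are independent and bounded, with mean $2/3$. So with probability $1-o(1)$ the instance has $\langle u,Ad_1\rangle\ge I\kappa/2$ and, by Lemma 3, $\gamma(A')\le\Gamma$. For such an instance, Markov's inequality gives $\Pr\{\|Z\|>\Lambda\}\le1/100$.

Together with (7), this shows that with probability at least $1/6-1/100-o(1)$,
$$|S_1(f)|\ge\frac{\sqrt N\,I\kappa}{4\Lambda}.$$

Take $N$ and $\kappa$ from Lemma 4. By (4), $\Pr\{\mathcal E\}=o(1)$, so $\kappa\gtrsim NI^2\kappa^2/\Lambda^2$. Substituting $\Lambda$ and $\Gamma$ gives
$$I^{1/2-6\tau}\gtrsim\frac{I\kappa}{N\ln^4N}\gtrsim\frac{N^{1/2-5\tau}}{\ln^4N}.$$
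This is false for large $N$, because $I\le N$. ∎

### A.10 Proof of Theorem 5

Use setting (R), and suppose that $\mathrm{err}(M,A')\le I^{1/6-4\tau}\gamma(A')$ for all large $N$ and all workloads in the construction. As before, it suffices to refute this.

Let $D=\{d_1,\dots,d_n\}$ and $\nu=n\kappa/N=\Theta(N^{1/4-2\tau})$. Let $f$ be $M(D)/(I\nu)$ with every coordinate clipped to $[-1,1]$. Define $f'$ in the same way from $M(D\setminus\{d_1\})$.

*Accuracy.* With $w_j$ as in Section A.7, write $Ax=I\sum_jw_j+\zeta$. Each coordinate of $\zeta$ is a sum of at most $nI$ centered, uncorrelated signs. So $\mathbb E\|\zeta\|^2\le NnI$.

Given $\mu$, the $w_j$ are independent, with mean $(\kappa/N)\mu$ and squared norm $\kappa$. So $\mathbb E\|\sum_jw_j-\nu\mu\|^2\le\nu N$. Since $n\le I$ and $\nu\to\infty$,
$$\mathbb E\|Ax/(I\nu)-\mu\|^2=o(N).$$

When $\gamma(A')\le\Gamma$, the mechanism adds a mean squared error of at most
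$$\frac{I^{1/3-8\tau}\,\Gamma^2}{(I\nu)^2}\lesssim N^{1-2\tau}\ln^4N=o(N).$$
The other instances have probability $o(1)$ by Lemma 3, and $\|f-\mu\|^2\le4N$ always. Clipping does not increase the distance to $\mu$. Hence $\mathbb E\|f-\mu\|^2=o(N)$, and so
$$\mathbb E\langle f,\mu\rangle=N/3+o(N).$$

*Fingerprinting.* Call a pair $(s_j,i)$ with $i\in R_j$ *open*. For every other pair $(s,i)$, the sign $g_{s,i}$ is uniform, so $y_{s,i}g_{s,i}$ is a uniform sign independent of $\mu$.

Condition on these products, the slots, the sets $R_j$, the marks and the matrices $G_s^a$. All of this is independent of $\mu$. The input $(A',D)$ is then a function of the open signs $y_{s_j,i}$, which given $\mu$ are independent with means $\mu_i$. Differentiating their product law gives
$$(1-\mu_i^2)\,\partial_{\mu_i}\mathbb E[f_i\mid\mu]=\mathbb E\Big[f_i\sum_{j:\,i\in R_j}(y_{s_j,i}-\mu_i)\ \Big|\ \mu\Big].$$
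Integrate by parts in $\mu_i\in[-1,1]$, sum over $i$, and remove the conditioning. This yields
$$\sum_j\mathbb ES_j(f)=2\,\mathbb E\langle f,\mu\rangle .$$
By symmetry among the records, for large $N$,
$$\mathbb ES_1(f)\ge\frac N{2n}\ge\tfrac12N^{1/4+\tau}.\tag{15}$$

*Privacy and efficiency.* Both $|S_1(f)|$ and $|S_1(f')|$ are at most $2\kappa$. Applying $(1,1/I)$-DP to each fixed instance and averaging,
$$\mathbb E|S_1(f)|\le e\,\mathbb E|S_1(f')|+2\kappa/I.$$

The vector $f'$ is computed in polynomial time from $\kappa,A,d_2,\dots,d_n$. By Lemma 4, for infinitely many $N$ and suitable $\kappa$,
$$\mathbb E|S_1(f')|\le\sqrt{5\kappa}+200\,b\lesssim N^{1/4}.$$
Hence $\mathbb E|S_1(f)|\lesssim N^{1/4}$, which contradicts (15). ∎
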